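\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\imp}{\rightarrow}
\newcommand{\apr}{\Rightarrow_{APR}}
\newcommand{\Ter}{\mathcal{T}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\last}{\operatorname{end}}

\newtheorem{defin}{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{exmp}{Example}

\title{Model Building via Approximation and Instantiation: A Dichotomy for Monadic Clause Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
The calculus of Teucke and Weidenbach shows a clause set satisfiable by splitting its clauses into finitely many instances until an approximation in the monadic shallow linear Horn (mslH) fragment has a model. We ask whether the existence of such an instantiation is decidable. We answer the question for monadic clause sets without equality, over every finite signature with a constant. If all function symbols are at most unary, it is decidable. Otherwise it is undecidable, even for satisfiable flat clause sets, which have models of exponential size, and even if every clause except $P(x)\vee Q(x)$ is already mslH. On these sets the necessary instantiation depth has no computable bound. The same dichotomy holds for the existence of a Herbrand model given by a Boolean combination of finitely many, possibly non-linear, atoms. Our reduction makes every successful instantiation describe the contraction of a loop in a simplicial complex.
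\end{abstract}

\section{Introduction}\label{sec:intro}

The approximation-refinement calculus of Teucke and Weidenbach~\cite{TW15} maps a clause set into the decidable monadic, shallow, linear Horn (mslH) fragment~\cite{Wei99}. Among other steps, it keeps only one positive literal of each clause. A model of the approximation yields a model of the input. When a refutation of the approximation turns out to be spurious, an input clause is split into instances, and each instance may then keep a different literal. We call a clause set \emph{certifiable} if some finite splitting has a satisfiable approximation.

Teucke, Voigt and Weidenbach~\cite{TVW19} found one limit of this method: mslH has the finite model property, so inputs with only infinite models are out of reach. This says nothing about inputs that have small finite models. In this paper we ask whether one can tell when the choice between positive literals can be settled by instantiation.

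For example, take the signature $a/0$, $f/1$ and the clauses
\[ P(x),Q(x);\qquad P(a)\imp;\qquad Q(f(x))\imp \]
where the first clause is a disjunction. Keeping either of its literals gives a contradiction. After splitting $x$ into $a$ and $f(x)$ we can keep $Q(a)$ and $P(f(x))$, so the set is certifiable. In contrast, the set
\[ P(x),Q(x);\qquad P(x),P(f(x))\imp;\qquad Q(x),Q(f(x))\imp \]
has a model with two elements and is not certifiable. Every finite splitting contains an instance $P(f^n(x)),Q(f^n(x))$, and each of its literals contradicts a negative clause.

For monadic clause sets, the answer depends only on the arities of the function symbols. If all of them are at most one, certifiability is decidable (Theorem~\ref{thm:unary}). Over every other signature it is undecidable (Theorem~\ref{thm:binary}). The difficulty does not come from the satisfiability problem. The hard inputs are flat, so they lie in the decidable monadic class~\cite{BGW93}, and all of them are satisfiable. Moreover, deleting one literal turns each of them into an mslH set. Still, the depth of the instances needed to certify them has no computable bound.

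Both theorems also cover a question that does not refer to a calculus: whether a clause set has a Herbrand model described by a Boolean combination of finitely many atoms. Atomic representations~\cite{FL96}, implicit generalizations~\cite{LM87} and contexts~\cite{FP05} all describe models of this kind.

The idea of the undecidability proof is as follows. A flat clause cannot measure the depth of a position, but it can demand that the predicates true at a term reveal which leaf ends a certain branch. A finite instantiation can meet this demand only for branches of bounded length. Two such branches give a finite set of pairs of lengths, whose maximal elements form a staircase. Exchanging branches between two terms tests whether they lie close together on the staircase. The staircase can therefore serve as an axis of a finite grid, and the clauses force this grid to fill a given loop.

Section~\ref{sec:cert} recalls the approximation and defines the two decision problems. Section~\ref{sec:undec} contains the reduction, and Section~\ref{sec:unary} the decision procedure for unary signatures. Section~\ref{sec:furewo} discusses open questions and earlier work.

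\section{Certificates and Pattern Models}\label{sec:cert}

We work without equality over a finite set $\Sigma$ of function symbols that contains a constant $a$. The signature is \emph{unary} if all arities are at most one. Clause sets are finite and \emph{monadic}: every predicate has one argument. A clause is written $\Gamma\imp\Delta$, where $\Gamma$ holds the atoms of its negative literals and $\Delta$ its positive literals. The arrow is dropped if $\Gamma$ is empty. A clause is mslH if $\Delta$ is empty or consists of one atom whose argument is linear and has depth at most one. The \emph{depth} of a term is the maximal length of its positions.

The set of ground terms is $\Ter$, and $\Gr(t)$ is the set of ground instances of $t$. Interpretations are Herbrand interpretations over $\Sigma$ unless we speak of finite models, and $P^I\subseteq\Ter$ is the extension of $P$ in $I$. A \emph{ground conflicting core} of $N$ is a finite unsatisfiable set of ground instances of clauses from $N$.

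A clause is \emph{flat} if there is a term $s$, either a variable or $f(x_1,\dots,x_n)$ with $n\geq 0$ distinct variables, such that the argument of every atom is $s$ or a variable of $s$. Flat Horn clauses are mslH. A satisfiable set of flat clauses with $p$ predicates has a model with at most $2^p$ elements: take one representative of each combination of predicates realized in a Herbrand model, and evaluate the functions on the representatives.

On monadic clause sets, the approximation $\apr$ of~\cite{TW15} consists of three rules, preferred in the order given.

\medskip\noindent
\textbf{Horn} replaces $\Gamma\imp E_1,\dots,E_n$, where $n>1$, by some $\Gamma\imp E_i$.

\smallskip\noindent
\textbf{Shallow} replaces $\Gamma\imp E[s]_p$, where $s$ is a complex term below the top of the argument of $E$, by $S(x),\Gamma_1\imp E[x]_p$ and $\Gamma_2\imp S(s)$. Here $S$ and $x$ are fresh and $\Gamma_1\cup\Gamma_2=\Gamma$.

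\smallskip\noindent
\textbf{Linear} replaces $\Gamma\imp E[x]_{p,q}$, where $p\neq q$, by $\Gamma\{x\mapsto x'\},\Gamma\imp E[x']_q$ with $x'$ fresh.

\medskip\noindent
The rules terminate in an mslH set, which we call an \emph{approximation}. For each step, satisfiability of the result implies satisfiability of the set it was applied to~\cite[Sect.~2]{TW15}. A \emph{Horn choice} of $\Gamma\imp\Delta$ is a clause $\Gamma\imp E$ with $E\in\Delta$, or the clause itself if $\Delta$ is empty.

\begin{defin}[Certificate]
A \emph{refinement} of $N$ replaces every clause $C\in N$ by finitely many instances that together have the same ground instances as $C$. A \emph{certificate} for $N$ is a refinement that has a satisfiable approximation. Its depth is the maximal depth of its terms. If a certificate exists, $N$ is \emph{certifiable}.
\end{defin}

Any sequence of the refinement steps of~\cite{TW15} produces a refinement in this sense. Certifiability allows the best choices of instances and literals, so it does not depend on a strategy.

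A \emph{$k$-cell} is a linear term whose variables are at positions of length exactly $k$ and whose function symbols, constants included, are at positions of length less than $k$. The sets $\Gr(u)$ for the $k$-cells $u$ form a finite partition of $\Ter$. Two terms lie in the same class iff they agree at all positions of length less than $k$.

\begin{defin}[Definite and Pattern Models]
A subset of $\Ter$ is \emph{$k$-definite} if it is a union of sets $\Gr(u)$ for $k$-cells $u$, and \emph{definite} if it is $k$-definite for some $k$. A \emph{pattern set} of depth $k$ is a Boolean combination of sets $\Gr(t)$, where the terms $t$ have depth at most $k$ and need not be linear. A model is definite, or a pattern model, if the extension of every predicate is definite, or a pattern set, respectively.
\end{defin}

Definite sets are pattern sets. Over a unary signature the converse holds too, because all terms are linear. A certifiable set need not have a pattern model. An example is the mslH set $P(a)$; $P(x)\imp Q(f(x))$; $Q(x)\imp P(f(x))$; $P(x),Q(x)\imp$ over $a/0$, $f/1$.

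\begin{lem}[Horn Choices]\label{lem:choice}
(i)~If $N$ has a satisfiable approximation, then some interpretation satisfies a Horn choice of every clause of $N$.
(ii)~Suppose some interpretation satisfies a Horn choice of every clause of $N$. If $\Sigma$ is unary, or if each of these choices is mslH or a linear positive unit, then $N$ has a satisfiable approximation.
\end{lem}

\begin{proof}
(i)~All Horn steps come first. Their result is satisfiable because the final approximation is.

(ii)~Apply the Horn rule according to the given choices. A Shallow step with $\vars(\Gamma_2,s)\cap\vars(\Gamma_1,E[x]_p)=\emptyset$ preserves satisfiability, as noted in~\cite{TW15}: extend a model $I$ by letting $S^I$ consist of all ground $s\sigma$ such that the atoms of $\Gamma_2\sigma$ are ground and true in $I$. It remains to see that such steps suffice.

If $\Sigma$ is unary, take $\Gamma_1=\emptyset$. The only variable of $E[x]_p$ is then the fresh $x$. Starting from a linear positive unit, we only meet clauses with a linear positive literal whose negative literals have variables as arguments. There we put into $\Gamma_2$ the atoms on the variables of $s$, and the others into $\Gamma_1$. In both cases the Linear rule never applies.\qed
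\end{proof}

The hard inputs of the next section have the form $H\cup\{P(x),Q(x)\}$, where $H$ is mslH and $P(x),Q(x)$ is a single clause. On such inputs the indirect Horn lifting of~\cite{TW15} only switches the literal kept from an instance of this clause. Hence the calculus can report satisfiability only if the input is certifiable. The next lemma shows that the certificates we need can be reached by following conflicting cores.

\begin{lem}[Refinement along Cores]\label{lem:guided}
Let $N=H\cup\{P(x),Q(x)\}$, with $H$ mslH, have a definite model. Then $N$ is certifiable. With suitable Horn choices, a certificate is reached by finitely many steps of the following kind: take any ground conflicting core of the current set of Horn choices, pick a suitable unit in it that $N$ does not entail, and split off the corresponding ground instance of $P(x),Q(x)$.
\end{lem}

\begin{proof}
Let $I$ be a $k$-definite model. We maintain a refinement consisting of $H$ and clauses $P(t),Q(t)$ with $t$ linear. From such a clause we keep $P(t)$ if $\Gr(t)\subseteq P^I$, and $Q(t)$ otherwise. If the resulting Horn set is satisfiable, Lemma~\ref{lem:choice}(ii) applies.

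Otherwise every ground conflicting core contains a clause that is false in $I$. It must be an instance $Q(t\sigma)$ of a kept literal $Q(t)$. Then $t\sigma\in P^I$ but $\Gr(t)\not\subseteq P^I$, so $t$ has a variable $y$ at a position of length less than $k$. Split $t$ by replacing $y$ with $f(y_1,\dots,y_n)$, on fresh variables, for each $f\in\Sigma$. Continue to split the piece that covers $t\sigma$ until it is ground. Each of the finitely many new terms has more function symbols at positions of length less than $k$ than $t$ has. This number is bounded, so the process stops.\qed
\end{proof}

\section{Encoding Loop Contraction}\label{sec:undec}

Throughout this section $\Sigma$ is fixed, $r\geq2$ is its maximal arity, and $f\in\Sigma$ has arity $r$. We first encode an undecidable grid problem by a clause set $M_\Pi$. Then we turn $M_\Pi$ into a flat set $N_\Pi$ with a single non-Horn clause.

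\subsubsection{Filling Problems.}
The grid problem is a discrete form of asking whether a loop can be contracted.

\begin{defin}[Filling]
A \emph{filling problem} $\Pi$ consists of a finite non-empty set $B$, a reflexive and symmetric relation $\approx$ on $B$, and subsets $B_1,\dots,B_4\subseteq B$. A \emph{filling} of order $m\geq0$ is a map $h\colon\{0,\dots,m\}^2\to B$ such that
(i)~$h(i,j)\approx h(i',j')$ whenever $|i-i'|\leq1$ and $|j-j'|\leq1$, and
(ii)~$h(m,j)\in B_1$, $h(0,j)\in B_2$, $h(i,m)\in B_3$ and $h(i,0)\in B_4$ for all $i,j$.
\end{defin}

\begin{lem}[Undecidability of Filling]\label{lem:fill}
It is undecidable whether a filling problem has a filling.
\end{lem}

\begin{proof}
By the Novikov--Boone theorem, it is undecidable whether a word is trivial in a finitely presented group~\cite[Ch.~12]{Rot95}. Attach to the presentation complex the mapping cylinder of the loop spelled by the word, and triangulate. This effectively gives a finite simplicial complex $K$ with a subcomplex $\gamma$ that is a circle and is null-homotopic in $K$ iff the word is trivial. After a barycentric subdivision, pairwise adjacent vertices span a simplex, and $\gamma$ has at least six vertices and no chords.

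Let $B$ be the vertex set of $K$, and let $\approx$ mean equal or adjacent. Cut $\gamma$ at four distinct vertices into four closed arcs. Their vertex sets, in cyclic order, are $B_1,B_3,B_2,B_4$.

Let $h$ be a filling. Its order is positive since $B_1\cap B_2=\emptyset$. Triangulate the grid by diagonals. By~(i), $h$ extends to a simplicial map from the square to $K$. By~(ii) and the absence of chords, each side is mapped into its arc and each corner to the corresponding cut vertex. Arcs are contractible, so the boundary loop is homotopic to $\gamma$. Hence $\gamma$ is null-homotopic.

Conversely, if $\gamma$ is null-homotopic, there is a continuous map $F\colon[0,1]^2\to K$ that sends each side to its arc. By uniform continuity there is an $m\geq 1$ such that every barycentric coordinate of $F$ changes by less than $1/|B|$ when both arguments change by at most $1/m$. Let $h(i,j)$ be a vertex with maximal coordinate in $F(i/m,j/m)$. That coordinate is at least $1/|B|$. For neighboring grid points, $h(i,j)$ and $h(i',j')$ therefore both have positive coordinates in $F(i/m,j/m)$, so they lie in a common simplex. This gives~(i). A point on an arc has positive coordinates only at vertices of that arc, which gives~(ii).\qed
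\end{proof}

\subsubsection{Walks in Terms.}
We use the abbreviations
\[ \pr{s}{t}=f(s,t,a,\dots,a),\qquad c_0=a,\qquad c_{i+1}=\pr{a}{c_i},\qquad g_e(s,t)=\pr{c_e}{\pr{s}{t}} \]
for $0\leq e\leq4$. The operations $g_e$ are injective and have disjoint ranges. These ranges contain neither $c_0$ nor $c_1$.

\begin{defin}[Walk]
A \emph{walk} moves between pairs of a ground term and a state $i\in\{1,2,3,4\}$. From $(g_e(x,y),i)$ it moves to the entry in row $e$ and column $i$ of the table
\[
\begin{array}{c|cccc}
 & 1 & 2 & 3 & 4\\ \hline
0\; & \;(x,1) & (x,2) & (y,1) & (y,2)\\
1\; & \;(x,1) & (y,2) & (x,1) & (x,1)\\
2\; & \;(y,1) & (x,2) & (x,1) & (x,1)\\
3\; & \;(x,3) & (y,4) & (x,1) & (x,1)\\
4\; & \;(y,3) & (x,4) & (x,1) & (x,1)
\end{array}
\]
and it stops at the first term outside the ranges of the $g_e$. For the walk from $(t,i)$, the number of moves is $\ell_i(t)$ and the final term is $\last_i(t)$. We put $\pi(t)=(\ell_1(t),\ell_2(t))$.
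\end{defin}

Let $s=g_0(u,v)$ and $s'=g_0(u',v')$. Write $\pi(u)=(u_1,u_2)$, and likewise for $v,u',v'$. The table gives
\begin{equation}\label{eq:pi}
\begin{aligned}
\pi(g_1(s,s'))&=(u_1+2,\,u'_2+2), &\qquad \pi(g_1(s,a))&=(u_1+2,\,1),\\
\pi(g_2(s,s'))&=(u'_1+2,\,u_2+2), & \pi(g_2(s,a))&=(1,\,u_2+2),\\
\pi(g_3(s,s'))&=(v_1+2,\,v'_2+2), & \pi(g_3(s,a))&=(v_1+2,\,1),\\
\pi(g_4(s,s'))&=(v'_1+2,\,v_2+2), & \pi(g_4(s,a))&=(1,\,v_2+2).
\end{aligned}
\end{equation}

A definite set cannot see the end of a long walk. Non-linear patterns do look arbitrarily deep, since they compare subterms. The next lemma shows that this does not help.

\begin{lem}[Bounded Walks]\label{lem:pump}
Let $X$ be a pattern set of depth $k$, let $c\in\{c_0,c_1\}$, and let $i$ be a state. If $\last_i(t)\neq c$ for all $t\in X$, then $\ell_i(t)<r^{k+1}+4$ for all $t\in X$.
\end{lem}

\begin{proof}
Suppose $t\in X$ and $\ell_i(t)\geq r^{k+1}+4$. The walk from $(t,i)$ visits at least $r^{k+1}+5$ distinct terms, and $t$ has fewer than $r^{k+1}$ positions of length at most $k$. So the walk visits a term $s\notin\{c_0,\dots,c_4\}$ that occurs at none of these positions. Put $d_0=c$ and $d_{n+1}=g_0(d_n,d_n)$, and let $d$ be some $d_n$ that is deeper than $t$. All walks from $d$ end in $c$. For a subterm $u$ of $t$, let $\phi(u)$ be the result of replacing \emph{all} occurrences of $s$ in $u$ by $d$.

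The map $\phi$ is injective. Indeed, if $u\neq s$, then $\phi(u)$ either equals $u$ or properly contains $d$, so $\phi(u)\neq d=\phi(s)$. On terms other than $s$, the map keeps the top symbol and acts on the arguments, so injectivity follows by induction.

By the choice of $s$, the terms $t$ and $\phi(t)$ have the same symbols at all positions $p$ of length at most $k$, and $\phi(t)|_p=\phi(t|_p)$ for these $p$. By injectivity, the same equalities hold between their subterms at these positions. Thus $t$ and $\phi(t)$ are instances of the same terms of depth at most $k$, and $\phi(t)\in X$.

Every term visited before $s$ has the form $g_e(u,v)$, with $s$ a subterm of $u$ or $v$. Since $s$ is not a subterm of $c_e$, we have $\phi(g_e(u,v))=g_e(\phi(u),\phi(v))$. So the walk from $(\phi(t),i)$ reaches $d$ and ends in $c$, a contradiction.\qed
\end{proof}

\subsubsection{Encoding the Grid.}
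In the following clauses, $V_{i,\beta}(t)$ guarantees that the walk from $(t,i)$ does not end in $c_\beta$. The terms in $D$ provide coordinates, and $R_b(g_0(u,v))$ places $b$ at the grid point with coordinates $u$ and $v$.

\begin{defin}[The Set $M_\Pi$]
For a filling problem $\Pi$, the set $M_\Pi$ consists of the following clauses, where $b,b'\in B$, $\beta\in\{0,1\}$ and $1\leq i\leq 4$.
\begin{enumerate}
\item[(M1)] The units $D(a)$ and $Z(a)$.
\item[(M2)] $D(x),D(y)\imp\Delta$, where $\Delta=\{R_b(g_0(x,y))\mid b\in B\}$.
\item[(M3)] $R_b(x),R_{b'}(y)\imp D(g_1(x,y)),\dots,D(g_4(x,y))$ for $b\not\approx b'$.
\item[(M4)] $R_b(x),Z(y)\imp D(g_e(x,y))$ for $1\leq e\leq4$ and $b\notin B_e$.
\item[(M5)] $D(x)\imp V_{i,0}(x),V_{i,1}(x)$ for $i\in\{1,2\}$.
\item[(M6)] $V_{i,\beta}(g_e(x,y))\imp V_{j,\beta}(z)$ for $0\leq e\leq4$, where $(z,j)$ is the table entry in row $e$ and column $i$.
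\item[(M7)] $V_{i,\beta}(c_\beta)\imp$.
\end{enumerate}
\end{defin}

The set $M_\Pi$ is always satisfiable. Interpret $V_{i,\beta}$ by $\{t\mid\last_i(t)\neq c_\beta\}$ and all other predicates by $\Ter$.

\begin{lem}[From Models to Fillings]\label{lem:tofill}
If $M_\Pi$ has a pattern model of depth $k$, then $\Pi$ has a filling of order less than $r^{k+1}+4$.
\end{lem}

\begin{proof}
Let $J$ be such a model. By (M6) and (M7), $\last_i(t)\neq c_\beta$ for all $t\in V_{i,\beta}^J$. By (M5) and Lemma~\ref{lem:pump}, both components of $\pi(t)$ are less than $r^{k+1}+4$ for all $t\in D^J$. So $\pi(D^J)$ is finite, and it is non-empty by (M1). List its maximal elements in the componentwise order as $(p_0,q_0),\dots,(p_m,q_m)$, with
\[ p_0<\dots<p_m\qquad\text{and}\qquad q_0>\dots>q_m. \]
Then $m\leq p_m<r^{k+1}+4$. Choose $t_i\in D^J$ with $\pi(t_i)=(p_i,q_i)$, and put $s_{ij}=g_0(t_i,t_j)$. By (M2) we can choose $h(i,j)\in B$ with $s_{ij}\in R^J_{h(i,j)}$.

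If $|i-i'|\leq1$, then $(p_i+2,q_{i'}+2)\notin\pi(D^J)$. For otherwise this pair would lie below some $(p_n,q_n)$, which forces $i<n<i'$. Now let $|i-i'|\leq1$ and $|j-j'|\leq1$. By the left column of~\eqref{eq:pi}, none of the terms $g_e(s_{ij},s_{i'j'})$ with $1\leq e\leq4$ is in $D^J$. Hence (M3) gives $h(i,j)\approx h(i',j')$.

The pairs $(p_m+2,1)$ and $(1,q_0+2)$ are not in $\pi(D^J)$ either. By the right column of~\eqref{eq:pi}, none of $g_1(s_{mj},a)$, $g_2(s_{0j},a)$, $g_3(s_{im},a)$ and $g_4(s_{i0},a)$ is in $D^J$. Since $a\in Z^J$, the four boundary conditions follow from (M4).\qed
\end{proof}

\begin{lem}[From Fillings to Models]\label{lem:tomodel}
If $\Pi$ has a filling, then $M_\Pi$ has a definite model.
\end{lem}

\begin{proof}
Let $h$ be a filling of order $m$. Define $J$ by $Z^J=\{a\}$ and
\begin{align*}
D^J&=\{t\mid\ell_1(t)+\ell_2(t)\leq3m+2\},\\
V_{i,\beta}^J&=\{t\mid\ell_i(t)\leq3m+2,\ \last_i(t)\neq c_\beta\},\\
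R_b^J&=\{g_0(u,v)\mid u,v\in D^J,\ h(\lfloor\ell_1(u)/3\rfloor,\lfloor\ell_1(v)/3\rfloor)=b\}.
\end{align*}
Membership in these sets is determined by following walks for a bounded number of moves. This inspects only positions of bounded length, so $J$ is definite. The clauses (M1), (M2), (M6) and (M7) hold by definition, and (M5) holds because $c_0\neq c_1$.

For (M3), let $s=g_0(u,v)\in R_b^J$ and $s'=g_0(u',v')\in R_{b'}^J$. Assume that no $g_e(s,s')$ with $1\leq e\leq 4$ is in $D^J$. In the notation of~\eqref{eq:pi}, the case $e=1$ gives
\[ u_1+u_2'+4>3m+2\geq u_1'+u_2', \]
so $u_1'\leq u_1+3$. The other three cases give $u_1\leq u_1'+3$, $v_1'\leq v_1+3$ and $v_1\leq v_1'+3$. Thus $b$ and $b'$ are values of $h$ at points that differ by at most one in each coordinate, and $b\approx b'$.

For (M4), let $s=g_0(u,v)\in R_b^J$. If $g_1(s,a)\notin D^J$, then $u_1\geq3m$, so $\lfloor u_1/3\rfloor=m$ and $b\in B_1$. If $g_2(s,a)\notin D^J$, then $u_2\geq3m$, so $u_1\leq2$ and $b\in B_2$. The cases $e=3,4$ are the same with $v$ in place of $u$.\qed
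\end{proof}

\subsubsection{Reduction to One Disjunction.}
Let $X_1,\dots,X_n$ be the predicates of $M_\Pi$. Note that $n\geq4$. We store the truth value of $X_j(t)$ in the choice between $P$ and $Q$ at the term $\pr{c_j}{t}$. Horn clauses read these choices off, and negative clauses check them.

\begin{defin}[The Set $N_\Pi$]
Take predicates $G_0,\dots,G_n$, and predicates $P_w,Q_w$ for all words $w$ of length at most two over $\{0,\dots,n\}$. For the empty word we write $P$ and $Q$. The set $H_\Pi$ contains
\begin{align*}
&G_0(a), &&G_0(x),G_i(y)\imp G_{i+1}(\pr{x}{y})\quad(i<n),\\
&G_i(x),P_w(\pr{x}{y})\imp P_{wi}(y), &&G_i(x),Q_w(\pr{x}{y})\imp Q_{wi}(y)\quad(i\leq n,\ |w|\leq1).
\end{align*}
It also contains $\Gamma^P,\Delta^Q\imp$ for every clause $\Gamma\imp\Delta$ of $M_\Pi$. Here $\Gamma^P$ is obtained from $\Gamma$ by replacing
\begin{itemize}
\item $X_j(z)$, for a variable $z$, with $P_j(z)$,
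\item $X_j(g_e(x,y))$ with $P_{je}(\pr{x}{y})$, and
\item $X_j(c_\beta)$, which occurs only in unit clauses, with $G_\beta(x),P_j(x)$.
\end{itemize}
The multiset $\Delta^Q$ is obtained from $\Delta$ in the same way, with $Q$ in place of $P$. If $r>2$, then in every clause of $H_\Pi$ containing $\pr{x}{y}$ we replace this term by $f(x,y,z_3,\dots,z_r)$ and add $G_0(z_3),\dots,G_0(z_r)$ to the left side. Finally, $N_\Pi$ consists of $H_\Pi$ and the clause $P(x),Q(x)$.
\end{defin}

\begin{exmp}
Let $r=2$, $X_1=D$, $X_2=Z$ and $X_3=R_b$. The clause $R_b(x),Z(y)\imp D(g_4(x,y))$ becomes $P_3(x),P_2(y),Q_{14}(f(x,y))\imp$.
\end{exmp}

All clauses of $N_\Pi$ are flat, and $H_\Pi$ is mslH.

\begin{lem}[Transfer]\label{lem:transfer}
(i)~$N_\Pi$ is satisfiable. If $M_\Pi$ has a definite model, so does $N_\Pi$.
(ii)~Let $I$ be a model of $H_\Pi$, and let $U$ be a pattern set of depth $k$ with $U\subseteq P^I$ and $\Ter\setminus U\subseteq Q^I$. Then $M_\Pi$ has a pattern model whose depth is bounded by a computable function of $k$ and $\Pi$.
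\end{lem}

\begin{proof}
(i)~Let $J$ be a model of $M_\Pi$. Define $I$ by $G_i^I=\{c_i\}$ and
\[ P^I=\{\pr{c_j}{t}\mid 1\leq j\leq n,\ t\in X_j^J\},\quad P_{wi}^I=\{t\mid\pr{c_i}{t}\in P_w^I\},\quad Q_w^I=\Ter\setminus P_w^I. \]
The disjunction and the four displayed kinds of clauses hold in $I$. Moreover, $P_j^I=X_j^J$, and $\pr{s}{t}\in P_{je}^I$ iff $g_e(s,t)\in X_j^J$. So a ground instance of $\Gamma^P,\Delta^Q\imp$ that is false in $I$ would give a ground instance of $\Gamma\imp\Delta$ that is false in $J$. Hence $I$ is a model of $N_\Pi$. Singletons are definite, and definite sets are closed under Boolean operations and under images and preimages of the maps $t\mapsto\pr{c_i}{t}$. So $I$ is definite if $J$ is.

(ii)~Put $X_j^J=\{t\mid\pr{c_j}{t}\in U\}$. The Horn clauses give $c_i\in G_i^I$ for all $i$. Therefore $t\in X_j^J$ implies $t\in P_j^I$, and $g_e(s,t)\in X_j^J$ implies $\pr{s}{t}\in P_{je}^I$. The same implications hold for the complement of $X_j^J$ with $Q$ in place of $P$. So a ground instance of a clause $\Gamma\imp\Delta$ of $M_\Pi$ that is false in $J$ would make $\Gamma^P,\Delta^Q\imp$ false in $I$. Hence $J$ is a model of $M_\Pi$.

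The preimage of $\Gr(s)$ under $t\mapsto\pr{c_j}{t}$ is either empty or $\Gr(y\theta)$, where $y$ is fresh and $\theta$ is a most general unifier of $s$ and $\pr{c_j}{y}$. Preimages commute with Boolean operations, so $J$ is a pattern model. Up to renaming there are finitely many $s$ of depth at most $k$, so a bound on the depth of $J$ can be computed.\qed
\end{proof}

\begin{theorem}[Undecidability]\label{thm:binary}
Fix a finite signature with a constant and a symbol of arity at least two. Consider the satisfiable clause sets that consist of flat mslH clauses and the one clause $P(x),Q(x)$.
\begin{enumerate}
\item[(i)] It is undecidable whether such a set is certifiable, whether it has a pattern model, and whether it has a definite model.
\item[(ii)] No computable function of the size of such a set bounds the least depth of a certificate, if one exists. The same holds for pattern models.
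\end{enumerate}
\end{theorem}

\begin{proof}
The set $N_\Pi$ is computable from $\Pi$, and it is of the stated kind by Lemma~\ref{lem:transfer}(i).

If $\Pi$ has a filling, then $N_\Pi$ has a definite model by Lemmas~\ref{lem:tomodel} and~\ref{lem:transfer}(i). This is a pattern model, and $N_\Pi$ is certifiable by Lemma~\ref{lem:guided}.

Conversely, suppose $N_\Pi$ has a certificate of depth $k$. By Lemma~\ref{lem:choice}(i), some $I$ satisfies a Horn choice of each of its clauses. In particular, $I$ is a model of $H_\Pi$. Let $U$ be the union of the sets $\Gr(t)$ over those instances $P(t),Q(t)$ in the certificate whose choice is $P(t)$. Then $U\subseteq P^I$, and $\Ter\setminus U\subseteq Q^I$ because the instances cover $\Ter$. If instead $N_\Pi$ has a pattern model $I$ of depth $k$, let $U=P^I$. In both cases Lemmas~\ref{lem:transfer}(ii) and~\ref{lem:tofill} give a filling of $\Pi$ whose order is bounded by a computable function of $k$ and $\Pi$.

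So each of the three properties holds for $N_\Pi$ iff $\Pi$ has a filling, and (i) follows from Lemma~\ref{lem:fill}. A computable bound as in~(ii) would bound the order of some filling whenever one exists. Exhaustive search would then contradict Lemma~\ref{lem:fill}.\qed
\end{proof}

\section{Deciding the Unary Case}\label{sec:unary}

Now let $\Sigma$ be unary. Clauses may have any depth and any number of variables. The model behind a certificate need not be definite, because Horn clauses can propagate information over any distance. However, the set of local behaviors that the model shows within a cell depends only on the cell. We use these sets as the vertices of a finite graph.

\subsubsection{Uniform Satisfaction.}
A \emph{$k$-instance} of a clause is obtained by replacing its variables with variable-disjoint $k$-cells. Up to renaming, the $k$-instances of the clauses of $N$ form a refinement of $N$. An interpretation satisfies a clause \emph{$k$-uniformly} if it satisfies a Horn choice of each of its $k$-instances.

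Over a unary signature every literal has at most one variable. The \emph{components} of a clause are its single ground literals and, for each of its variables, the subclause of all literals containing that variable.

\begin{lem}[Uniform Satisfaction]\label{lem:uniform}
(i)~$N$ is certifiable iff for some $k\geq1$ some interpretation satisfies all its clauses $k$-uniformly.
(ii)~An interpretation satisfies a clause $k$-uniformly iff it satisfies one of its components $k$-uniformly.
\end{lem}

\begin{proof}
(i)~The condition is sufficient by Lemma~\ref{lem:choice}(ii). Conversely, let $N'$ be a certificate, and let $I$ satisfy a Horn choice of each clause of $N'$, as in Lemma~\ref{lem:choice}(i). Let $k$ exceed the depth of $N'$. It suffices to show that every $k$-instance $C$ of a clause of $N$ is an instance of a clause of $N'$.

This is clear if $C$ is ground. Otherwise $\Sigma$ contains a unary symbol $f$. Let $x_1,\dots,x_n$ be the variables of $C$, let $l$ exceed the depth of all terms in $C$, and put $x_i\sigma=f^{il}(a)$. For a subterm $s$ of $C$, the depth of $s\sigma$ determines the depth of $s$ and which variable, if any, occurs in $s$. So $\sigma$ is injective on the subterms of $C$. The ground clause $C\sigma$ is an instance of some $C'\in N'$. At positions of length less than $k$, the terms of $C$ and $C\sigma$ have the same symbols and the same equalities between subterms. Hence $C$ is an instance of $C'$ as well.

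(ii)~A Horn choice of an instance of a component subsumes a Horn choice of any corresponding instance of the whole clause. This gives one direction. For the other, suppose every component has a $k$-instance $\Gamma_i\imp\Delta_i$ with no Horn choice true in $I$. Then each $\Gamma_i$ has a ground instance whose atoms are all true, and for any given $E\in\Delta_i$ this instance can be chosen to make $E$ false. Rename these $k$-instances apart and join them. The ground instances can be chosen independently, so no Horn choice of the resulting $k$-instance of the clause is true in $I$.\qed
\end{proof}

\subsubsection{Window Maps.}
Consider a finite graph whose edges $v\to_z v'$ are labeled with letters $z$ from a finite non-empty alphabet $A$. A \emph{window map} is a map $\lambda$ from $A^k$ to the vertices, for some $k\geq1$, such that
\[ \lambda(z_1\dots z_k)\to_z\lambda(z_2\dots z_kz)\qquad\text{for all }z_1,\dots,z_k,z\in A. \]
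In other words, it is a homomorphism from a de Bruijn graph. The following lemma is due to van Gool, Marti and Sweering; see the abstract~\cite{vG24}. We include a proof to keep the paper self-contained.

The proof uses Krieger's marker lemma in the following form (\cite[Lemma~10.1.8]{LM95}, \cite[Lemma~5]{ST}). For every $L\geq1$ there are a number $R$ and a shift-invariant rule for marking positions in sequences $z\in A^{\mathbb Z}$ with three properties. Whether $i$ is marked depends only on $z_{i-R}\dots z_{i+R}$. Marks are at least $L$ apart. If there is no mark strictly between $i-L$ and $i+L$, then $z_{i-L}\dots z_{i+L}$ has a period less than $L$.

\begin{lem}[Window Maps]\label{lem:window}
It is decidable whether a finite labeled graph has a window map.
\end{lem}

\begin{proof}
For a non-empty set $\Ver$ of vertices, a \emph{$z$-move} is a map $\mu\colon\Ver\to\Ver$ with $v\to_z\mu(v)$ for all $v\in\Ver$. We show that a window map exists iff some $\Ver$ satisfies the following conditions, where all paths stay within $\Ver$.
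\begin{enumerate}
\item[(A)] There are $L\geq1$ and $z_j$-moves $\mu_{z_1\dots z_j}$, for all words $z_1\dots z_j$ with $1\leq j\leq L$, such that every composition $\mu_{z_1\dots z_L}\circ\dots\circ\mu_{z_1z_2}\circ\mu_{z_1}$ is constant.
\item[(B)] For every non-empty word $w$ there is a vertex $v_w\in\Ver$ that has a path labeled $w$ to itself and is reached from every vertex of $\Ver$ by a path labeled with a power of $w$.
\end{enumerate}
Both conditions are decidable. Condition (A) says that every letter has a move and that we win the following finite reachability game. Starting from the set $\Ver$, an opponent names a letter, we apply a move for that letter to the current set, and we must reach a singleton. Condition (B) depends only on the binary relation that $w$ induces on $\Ver$, and these relations form a computable finite semigroup.

Necessity. Let $\Ver$ be the image of a window map $\lambda$ on $A^k$. For (B), take for $v_w$ the value of $\lambda$ on the last $k$ letters of $w^k$. For (A), take $L=k$, and let $\Ver_w$ be the image under $\lambda$ of the words ending in $w$. If $|w|<k$, there is a $z$-move $\mu_{wz}$ that maps $\Ver_w$ into $\Ver_{wz}$. If $|w|=k$, then $\Ver_w$ is a singleton.

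Sufficiency. We first prepare moves for periodic input. Choose one representative $w=w_1\dots w_p$ from each rotation class of primitive words of length $p<L$. Consider the graph on $\Ver\times\mathbb Z_p$ with an edge from $(v,j-1)$ to $(v',j)$ whenever $v\to_{w_j}v'$. By (B) and the existence of moves, it has a cycle of length $p$ that is reachable from every node. Select one outgoing edge per node: the cycle edge for nodes on the cycle, and the first edge of a shortest path to the cycle for the others. This defines a $w_j$-move $\nu_{w,j}$ for each phase $j$. The cycle has one node per phase, so any $L|\Ver|$ of these moves with consecutive phases compose to a constant map.

Now take $z\in A^{\mathbb Z}$. Mark it by the marker lemma and shift all marks $R$ places to the right, so that they do not depend on later letters. Assign a $z_i$-move $\rho_i$ to every position $i$ as follows.
\begin{enumerate}
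\item If there is a mark $j$ with $i-L\leq j<i$, it is unique, and $\rho_i=\mu_{z_{j+1}\dots z_i}$.
\item Otherwise, if $z_{i-2L}\dots z_i$ has least period $p<L$, its last $p$ letters are $w_{j+1}\dots w_pw_1\dots w_j$ for a unique representative $w$ and phase $j$. Then $\rho_i=\nu_{w,j}$.
\item Otherwise $\rho_i=\mu_{z_i}$.
\end{enumerate}
The move $\rho_i$ is determined by a bounded number of letters up to position $i$.

Put $n=L|\Ver|+3L+R$. We claim that $\rho_n\circ\dots\circ\rho_1$ is constant. If there is a mark in $[0,n-L]$, this follows from (A). If not, the second case applies at all $i$ with $2L\leq i\leq n-L-R$. Two consecutive words $z_{i-2L}\dots z_i$ in this range share $2L$ letters. A word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$~\cite{FW65}. Hence the two words have the same least period, the same representative and consecutive phases. There are at least $L|\Ver|$ such positions, which proves the claim.

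By shift invariance, $\rho_i\circ\dots\circ\rho_{i-n+1}$ is constant for every $i$. Let $v_i$ be its value. Then $v_{i+1}=\rho_{i+1}(v_i)$, and $v_i$ is a fixed function of a bounded number of letters up to position $i$. This function is a window map.\qed
\end{proof}

\begin{theorem}[Decidability]\label{thm:unary}
Given a finite unary signature with a constant and a monadic clause set $N$ over it, it is decidable whether $N$ is certifiable. It is also decidable whether $N$ has a pattern model, or equivalently a definite model.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:uniform} we may try all ways of keeping one component of each clause. So assume that every clause of $N$ is a ground unit or has the variable $x$ in all its literals. Let $d$ be the maximal term depth in $N$.

A \emph{type} is a set of atoms $P(w(x))$, where $P$ is a predicate of $N$ and $w$ is a string of at most $d$ unary symbols. We read a type as a truth assignment to these atoms. A type $\theta'$ is an \emph{$f$-successor} of $\theta$ if, for all $P$ and $|w|<d$,
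\[ P(w(x))\in\theta'\quad\text{iff}\quad P(w(f(x)))\in\theta. \]
An interpretation $I$ gives each ground term $t$ the type $\theta_I(t)=\{P(w(x))\mid w(t)\in P^I\}$, and $\theta_I(f(t))$ is an $f$-successor of $\theta_I(t)$. Conversely, let $\theta$ be any assignment of types to ground terms with this successor property, and put $P^I=\{t\mid P(x)\in\theta(t)\}$. Induction on $|w|$ shows $\theta=\theta_I$.

We build a graph with alphabet $\Sigma$. Its vertices are the non-empty sets $W$ of types such that every non-ground clause of $N$ has a Horn choice that is true under all $\theta\in W$. For a unary symbol $f$, there is an edge $W\to_fW'$ if every type in $W$ has an $f$-successor in $W'$. For a constant $c$, there is an edge $W\to_cW'$ if some type in $W'$, with $c$ substituted for $x$, satisfies all ground units of $N$ that contain $c$. We show that $N$ is certifiable iff this graph has a window map. Then Lemma~\ref{lem:window} applies.

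Let $I$ satisfy all clauses $k$-uniformly, where $k\geq1$. A word $z_1\dots z_k\in\Sigma^k$ determines the $k$-cell $u=z_k(\dots z_1(x)\dots)$, where a constant discards its argument. Put $\lambda(z_1\dots z_k)=\{\theta_I(t)\mid t\in\Gr(u)\}$. This is a vertex by uniformity. If $t\in\Gr(u)$, then $f(t)$ is an instance of the cell of $z_2\dots z_kf$, which gives the required $f$-edges. For a constant $c$ we have $\lambda(z_2\dots z_kc)=\{\theta_I(c)\}$, which gives the required $c$-edges. So $\lambda$ is a window map.

Conversely, let $\lambda$ be a window map on $\Sigma^k$. For $t=f_n(\dots f_1(c)\dots)$, let $W(t)$ be the value of $\lambda$ on the last $k$ letters of the word $a^kcf_1\dots f_n$. Then $W$ is constant on the ground instances of each $k$-cell, $W(t)\to_fW(f(t))$ holds, and $W(c)$ has an incoming $c$-edge. Choose $\theta(c)\in W(c)$ satisfying the ground units that contain $c$. Inductively, choose an $f$-successor $\theta(f(t))\in W(f(t))$ of $\theta(t)$. The interpretation $I$ with $\theta_I=\theta$ satisfies all ground units. On each $k$-cell it satisfies the Horn choices provided by the vertex of that cell. So $I$ satisfies all clauses $k$-uniformly, and $N$ is certifiable.

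For definite models, note that an interpretation satisfies a clause iff it satisfies one of its components. So the same initial reduction applies. An interpretation $I$ is $k$-definite iff $\theta_I$ is constant on the ground instances of each $k$-cell. The two constructions above therefore show that $N$ has a definite model iff the subgraph induced by the singleton vertices has a window map.\qed
\end{proof}

\section{Future and Related Work}\label{sec:furewo}

The graph in Theorem~\ref{thm:unary} is large, and we have not determined the complexity of the unary case. The theorem also decides only whether a certificate exists. It does not say whether a particular strategy finds one.

In Theorem~\ref{thm:binary} the two positive literals share their variable. We do not know whether certifiability remains undecidable for monadic shallow linear sets in which the positive literals of each clause are variable disjoint. Teucke and Weidenbach proved satisfiability decidable for that fragment and based a later calculus without the Horn rule on it~\cite{TW17}. Our statements about certificates concern the calculus of~\cite{TW15}.

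\subsubsection{Related Work}
The closest work is that of Teucke, Voigt and Weidenbach~\cite{TVW19}. They prove the finite model property for mslH and for linear versions of several model representations. They also exhibit a clause set with only infinite models on which refinement diverges, and they propose a further transformation to handle it. Theorem~\ref{thm:binary} concerns a different obstacle. Every $N_\Pi$ has a model of exponential size, and yet the certifiable sets among them cannot be recognized.

Flat clause sets correspond to set constraints and to the monadic class, as shown by Bachmair, Ganzinger and Waldmann~\cite{BGW93}. Ferm\"uller and Pichler~\cite{FP05} study clause evaluation and equivalence for given model representations, and they show that contexts and disjunctions of implicit generalizations are equally expressive. Our problem asks instead whether a representable model exists. By quantifier elimination in term algebras~\cite{Mah88}, the pattern sets are exactly the sets of ground terms that are first-order definable from $\Sigma$ and equality. Kostyukov, Mordvinov and Fedyukovich~\cite{KMF21} use pumping lemmas to separate such definable invariants from regular ones. Lemma~\ref{lem:pump} is an argument of the same kind.

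Lemma~\ref{lem:fill} is a discrete version of the classical undecidability of loop contraction. Gafni and Koutsoupias~\cite{GK99} and Herlihy and Rajsbaum~\cite{HR97} used that problem to show that solvability of distributed tasks is undecidable. In their setting the executions of a protocol already form a subdivided simplex. In ours the grid has to be extracted from the maximal pairs of walk lengths in an unknown model.

Window maps were studied to decide unifiability in the temporal logic of the next operator~\cite{vG24}, and Salo and T\"orm\"a~\cite{ST} treat the related problem of sections of block maps. Our contribution in the unary case is the reduction from certificates, whose models need not be definite. Modal unifiers resemble definite models in that they inspect a structure to bounded depth only, and unification in the modal logic K has recently been shown undecidable~\cite{Paw26}. Our reduction does not use that result. It also covers non-linear patterns, which are not of bounded depth in this sense.

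To summarize, for monadic clause sets both certifiability and the existence of a pattern model are decidable exactly over the unary signatures. With a binary function symbol, a single disjunction added to flat mslH clauses already removes every computable bound on the instantiation depth.

\begin{thebibliography}{99}

\bibitem{BGW93}
L.~Bachmair, H.~Ganzinger, and U.~Waldmann.
Set constraints are the monadic class.
In \emph{LICS}, 1993.

\bibitem{FL96}
C.~G. Ferm\"uller and A.~Leitsch.
Hyperresolution and automated model building.
\emph{J. Logic Comput.}, 6(2), 1996.

\bibitem{FP05}
C.~G. Ferm\"uller and R.~Pichler.
Model representation via contexts and implicit generalizations.
In \emph{CADE-20}, 2005.

\bibitem{FW65}
N.~J. Fine and H.~S. Wilf.
Uniqueness theorems for periodic functions.
\emph{Proc. Amer. Math. Soc.}, 16, 1965.

\bibitem{GK99}
E.~Gafni and E.~Koutsoupias.
Three-processor tasks are undecidable.
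\emph{SIAM J. Comput.}, 28(3), 1999.

\bibitem{vG24}
S.~van Gool.
Unification for temporal logic via duality and automata.
Abstract, \emph{TACL}, 2024.

\bibitem{HR97}
M.~Herlihy and S.~Rajsbaum.
The decidability of distributed decision tasks.
In \emph{STOC}, 1997.

\bibitem{KMF21}
Y.~Kostyukov, D.~Mordvinov, and G.~Fedyukovich.
Beyond the elementary representations of program invariants over algebraic data types.
In \emph{PLDI}, 2021. arXiv:2104.04463.

\bibitem{LM87}
J.-L. Lassez and K.~Marriott.
Explicit representation of terms defined by counter examples.
\emph{J. Automated Reasoning}, 3(3), 1987.

\bibitem{LM95}
D.~Lind and B.~Marcus.
\emph{An Introduction to Symbolic Dynamics and Coding}.
Cambridge University Press, 1995.

\bibitem{Mah88}
M.~J. Maher.
Complete axiomatizations of the algebras of finite, rational and infinite trees.
In \emph{LICS}, 1988.

\bibitem{Paw26}
P.~Pawlowski.
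Unification for modal logic K is undecidable. A short note.
arXiv:2612.01898, 2026.

\bibitem{Rot95}
J.~J. Rotman.
\emph{An Introduction to the Theory of Groups}.
Springer, 4th edition, 1995.

\bibitem{ST}
V.~Salo and I.~T\"orm\"a.
Category theory of symbolic dynamics.
arXiv:1309.2456, 2013.

\bibitem{TVW19}
A.~Teucke, M.~Voigt, and C.~Weidenbach.
On the expressivity and applicability of model representation formalisms.
In \emph{FroCoS}, 2019. arXiv:1905.03651.

\bibitem{TW15}
A.~Teucke and C.~Weidenbach.
First-order logic theorem proving and model building via approximation and instantiation.
In \emph{FroCoS}, 2015. arXiv:1503.02971.

\bibitem{TW17}
A.~Teucke and C.~Weidenbach.
Decidability of the monadic shallow linear first-order fragment with straight dismatching constraints.
In \emph{CADE-26}, 2017. arXiv:1703.02837.

\bibitem{Wei99}
C.~Weidenbach.
Towards an automatic analysis of security protocols in first-order logic.
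In \emph{CADE-16}, 1999.

\end{thebibliography}

\end{document}
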